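# Time-inconsistent mean-field stopping with asynchronous exit: Existence and non-existence of stationary approximate equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner with a non-exponential discount function may stop any part of a large population at each date. Rewards and dynamics may depend on the survival ratio and on the distribution of the stopped agents, two cases left open by Yu and Yuan. We consider continuous models on a compact state space, nonnegative rewards, and discount functions that decrease to zero.

Without common noise, stationary $\varepsilon$-equilibria exist for every $\varepsilon>0$, and a smoothed backward induction finds one in a number of rounds that does not depend on the model. They also exist when the common noise makes the law of the survivors' distribution continuous in total variation, under an additional non-atomicity condition if the positions of stopped agents matter. In both cases one policy is an $\varepsilon$-equilibrium of all large $N$-agent problems.

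For singular common noise, existence depends on the discount function. Consider models with discrete common noise in which stopped agents are removed and the survival ratio enters only the reward. A positive discount function guarantees stationary $\varepsilon$-equilibria, not necessarily measurable, in all such models if and only if it equals $K\beta^k$ for $k\ge1$. In particular, hyperbolic discounting does not. Exact stationary equilibria can fail to exist even without noise.

## 1 Introduction

A firm that runs many similar projects rarely ends them all on the same day. It sells some and keeps the rest, and the prospects of those it keeps depend on how many remain and on which have gone. With many projects, this is a mean-field stopping problem with *asynchronous* exit. If the firm discounts non-exponentially, it may not follow tomorrow the plan that it prefers today. One then looks for a policy from which no self of the planner wishes to deviate [13].

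We ask when a stationary policy with this property exists, up to an arbitrarily small error, and whether it keeps the property in a large finite population.

### 1.1 Literature Review

Time-consistent mean-field stopping with asynchronous exit has been studied by Talbi, Touzi and Zhang [14], by Magnino, Zhu and Laurière [11], and by Cardaliaguet, Jackson and Souganidis [3]. These works rely on dynamic programming.

For time-inconsistent stopping of a single process, Huang and Zhou [7] construct pure equilibria under decreasing impatience, $\delta(i+j)\ge\delta(i)\delta(j)$. For Markov decision processes (MDPs), relaxed equilibria exist on finite state spaces [1] and, under growth conditions, on countable ones [2]. On general spaces they exist for quasi-hyperbolic discounting when transitions have continuous densities [8]. Cao and Wang [2] also show that regularized policy iteration converges under strong discounting and can cycle otherwise. For deterministic problems there are classical results on history-dependent equilibria [6] and on one-dimensional concave models [9].

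Our starting point is the paper of Yu and Yuan [17]. Their planner stops the whole population at once. They obtain relaxed equilibria and approximate $N$-agent equilibria when the common noise makes the transition kernel Lipschitz in total variation. Their Section 6 sketches an asynchronous version in which the survival ratio plays no role. It leaves open dependence on the survival ratio and dependence on the distribution of stopped agents.

The obstacle is structural. The planner's action determines the next survival ratio exactly, so actions that stop different masses lead to mutually singular laws. No common noise can make the full kernel continuous in total variation, and the compactness used in [8, 17] is lost.

### 1.2 Our Contributions

Throughout, the model is continuous, the state space is compact, rewards are nonnegative, and $\delta(k)\downarrow0$. The last two conditions are not imposed in [17]. Our results on stationary $\varepsilon$-equilibria are as follows.

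| Common noise | Interaction | Discount function | $\varepsilon$-equilibria |
|---|---|---|---|
| none | arbitrary | any | exist, also for large $N$ |
| smoothing | survivors and survival ratio; also stopped agents, under non-atomicity | any | exist, also for large $N$ |
| any | survivors; survival ratio in the reward only | $K\beta^k$, $K\ge1$ | exist, also for large $N$ |
| discrete | arbitrary | $K\beta^k$, $K\le1$ | exist, pure but possibly non-measurable |
| discrete | survivors; survival ratio in the reward only | any other positive one | may fail to exist |

Thus decreasing impatience, which guarantees existence when everyone stops together, does not guarantee it here. The family that takes its place is $K\beta^k$, including the case $K>1$ of increasing impatience used in the examples of [17].

The existence proofs replace compactness by the irreversibility of stopping. Without noise, we find a potential that drops by a fixed amount along every near-optimal continuation. Backward induction therefore terminates, in a manner reminiscent of Dijkstra's algorithm [5]. With smoothing noise, we use finite aggregation in the tradition of Whitt [15], with grids at many scales for the coordinates that the noise does not smooth. For $K\le1$ we use monotonicity, as in [7], on thin layers of surviving mass. For $K\ge1$ we use the surviving mass as a clock.

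The counterexample uses selves as logical gates, an idea from [4], and ends in a version of Yablo's paradox [16]. Levy [10] gave a stochastic game without measurable stationary $\varepsilon$-equilibria. Our obstruction is different, and it also excludes non-measurable policies.

Section 2 formulates the problem and Section 3 states the main results. Section 4 treats the $N$-agent problem. Section 5 gives an example without exact equilibria, and Section 6 lists the cases that remain open. The main proofs are in Section 7.

## 2 Problem Formulation

### 2.1 Notations

Let $S$ and $S^\triangle$ be compact metric spaces and let $\iota:S\to S^\triangle$ be continuous. An agent stopped at $x\in S$ is recorded at $\iota(x)$. Stopped agents are *removed* if $S^\triangle$ is a single point, as in [17], and *frozen* if $\iota$ is the identity.

Measures carry the weak topology, and $|\lambda|$ denotes total mass. A *state* is a pair $\xi=(\lambda,\sigma)$ of nonnegative measures on $S$ and $S^\triangle$ with $|\lambda|+|\sigma|=1$. They describe the surviving and the stopped agents. We write $m=m(\xi)=|\lambda|$ for the survival ratio, and $\mu=\lambda/m$ when $m>0$. The set of states is $\Xi$.

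An *action* is the measure of agents stopped now, that is, an element of
$$A(\xi)=\{\alpha:0\le\alpha\le\lambda\}.$$
Equivalently, $\alpha=\phi\lambda$ for a Borel *rule* $\phi:S\to[0,1]$. Both $\Xi$ and $\Gamma=\{(\xi,\alpha):\alpha\in A(\xi)\}$ are compact and metrizable.

### 2.2 Mean-field Markov Decision Process with Asynchronous Stopping

An agent stopped at $x$ yields $f(x,\xi)\in[0,1]$. The planner receives
$$u(\xi,\alpha)=\int f(x,\xi)\,\alpha(dx)\in[0,|\alpha|].$$
Each remaining agent moves according to a Borel kernel $p(\cdot\mid x,\xi,\alpha,Z^0)$, where the common noise $Z^0$ is drawn afresh at each date. The next state is
$$\lambda'=\int p(\cdot\mid x,\xi,\alpha,Z^0)\,(\lambda-\alpha)(dx),\qquad \sigma'=\sigma+\iota_\#\alpha .$$
Let $P(\cdot\mid\xi,\alpha)$ be its law, and write $Pv(\xi,\alpha)=\int v\,dP(\cdot\mid\xi,\alpha)$. If $\alpha\ne\lambda$, let $\nu=(\lambda-\alpha)/|\lambda-\alpha|$, and let $Q(\cdot\mid\xi,\alpha)$ be the law of $\mu'=\lambda'/|\lambda'|$.

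There is *no common noise* if each $P(\cdot\mid\xi,\alpha)$ is a point mass, whose location we denote by $T(\xi,\alpha)$. The common noise is *discrete* if each $P(\cdot\mid\xi,\alpha)$ is carried by a countable set.

### 2.3 Approximate Equilibria

A *policy* $\pi$ assigns to each state a lottery over countably many actions. All policies in this paper are stationary. We require them to be Borel unless the common noise is discrete, in which case all expectations below are defined without measurability.

A policy is *pure* if it uses one action at each state. It is *continuous* if it chooses $\phi_j\lambda$ with probability $c_j(\xi)$, for countably many continuous rules $\phi_j$ and continuous weights $c_j$. We write $\mathbb E_\pi$ for the average over the lottery at the current state.

Let $w_k^\pi(\xi)$ be the expected reward at date $k$ under $\pi$, starting from $\xi$. Each agent stops at most once, so
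$$w^\pi_k(\xi)\ge0,\qquad \sum_{k\ge0} w^\pi_k(\xi)\le m(\xi).\tag{2.1}$$
For such a sequence $w$ and a discount function $\delta$, set
$$v_0(w)=\sum_k\delta(k)w_k,\qquad v_1(w)=\sum_k\delta(k+1)w_k .$$
Taking $\alpha$ now and following $\pi$ afterwards pays
$$J^\pi(\xi,\alpha)=u(\xi,\alpha)+P[v_1(w^\pi)](\xi,\alpha).$$
Following $\pi$ throughout pays $J^\pi(\xi)=v_0(w^\pi(\xi))=\mathbb E_\pi J^\pi(\xi,\alpha)$.

**Definition 2.1.** A policy $\pi$ is an *$\varepsilon$-equilibrium* if $J^\pi(\xi,\alpha)\le J^\pi(\xi)+\varepsilon$ for all $(\xi,\alpha)\in\Gamma$.

### 2.4 Standing Assumptions

**Assumption 1** (always in force). The function $\delta$ is nonincreasing, with $\delta(0)=1$ and $\delta(k)\to0$. The reward $u$ is continuous on $\Gamma$, and $P$ is weakly continuous on $\Gamma$.

The continuity holds, for instance, if $f$ is continuous and $p$ is weakly continuous in $(x,\xi,\alpha)$ for each value of the noise. The next two assumptions apply only where stated.

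**Assumption 2** (smoothing noise). The kernel $Q$ is continuous in total variation on $\{\alpha\neq\lambda\}$, and one of the following holds.

- (a) Stopped agents are removed.
- (b) Stopped agents are frozen, and $S$ has finite Borel partitions of arbitrarily small mesh such that, for every member $E$, the law of $\mu'(E)$ under every $Q(\cdot\mid\xi,\alpha)$ has no atoms.

Case (a) is the counterpart of Assumption 2 of [17], and it allows rewards and dynamics to depend on $m$. Case (b) covers the noise of Example 1 of [17]. There $S$ is finite with at least two points and $\mu'=(1-c)T_1+cZ^0$, with $c>0$ and $Z^0$ uniform on $\mathcal P(S)$. Here $T_1$ may be any continuous function of $(\xi,\alpha)$.

**Assumption 3** (scale-free dynamics). Stopped agents are removed, $Q$ depends only on $(\mu,\nu)$, and $f=f(x,\mu,m)$ is continuous on $S\times\mathcal P(S)\times[0,1]$.

This is the counterpart of the asynchronous setting of [17], with the survival ratio allowed in the reward. It asks for no smoothing.

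## 3 Main Results

**Theorem 3.1.** *Suppose there is no common noise. For every $\varepsilon>0$ there is a continuous $\varepsilon$-equilibrium. It is produced by the iteration of Subsection 7.2, which reaches an exact fixed point after a number of rounds depending only on $\delta$ and $\varepsilon$.*

**Theorem 3.2.** *Under Assumption 2, there is a Borel $\varepsilon$-equilibrium for every $\varepsilon>0$.*

Between these two kinds of noise, the discount function matters. We call $\delta$ *quasi-hyperbolic* if $\delta(k)=K\beta^k$ for $k\ge1$, where $0<\beta<1$ and $0<K\le1/\beta$.

**Theorem 3.3.** *Let $\delta$ be quasi-hyperbolic and let $\varepsilon>0$.*

- *(i) If $K\le1$ and the common noise is discrete, there is a pure $\varepsilon$-equilibrium, not necessarily Borel.*
- *(ii) If $K\ge1$ and Assumption 3 holds, there is a continuous $\varepsilon$-equilibrium, whatever the common noise.*

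**Theorem 3.4.** *Suppose $\delta$ is positive and not quasi-hyperbolic. There are $\varepsilon>0$ and a model satisfying Assumptions 1 and 3, with every $P(\cdot\mid\xi,\alpha)$ finitely supported, that has no $\varepsilon$-equilibrium, measurable or not.*

Theorems 3.3 and 3.4 combine into a classification.

**Corollary 3.5.** *A positive discount function is quasi-hyperbolic if and only if every model with discrete common noise satisfying Assumptions 1 and 3 has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

Theorem 3.4 applies to $\delta(k)=1/(1+k)$. For this function, a planner who must stop everyone at once always has an exact pure equilibrium [7, Corollary 3.1].

## 4 Connections to the $N$-agent Problem

Let $\Xi_N\subset\Xi$ be the set of empirical states of $N$ agents. Let $A_N(\xi)\subset A(\xi)$ consist of the actions that stop a subset of the surviving agents.

A policy is implemented as follows. The planner draws $\alpha$ from $\pi(\xi)$, and each survivor at $x$ stops independently with probability $(d\alpha/d\lambda)(x)$. This gives a realized action $\alpha^N\in A_N(\xi)$ and the reward $u(\xi,\alpha^N)$. Given $Z^0$, the remaining agents move independently according to $p(\cdot\mid x,\xi,\alpha^N,Z^0)$.

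Define $P^N$, $w^{N,\pi}$ and $J^{N,\pi}$ as before. We call $\pi$ an *$\varepsilon$-equilibrium of the $N$-agent problem* if
$$J^{N,\pi}(\xi,\alpha)\le J^{N,\pi}(\xi)+\varepsilon\qquad\text{for all }\xi\in\Xi_N,\ \alpha\in A_N(\xi).$$
The condition is imposed at every configuration, and a deviating self may pick agents individually.

For Borel $h$ with $|h|\le1$, conditional independence gives
$$\mathbb E\Big|\int h\,d(\alpha^N-\alpha)\Big|^2\le\frac1N,\qquad \mathbb E\Big|\int h\,d(\lambda'_N-\lambda')\Big|^2\le\frac1N.\tag{4.1}$$
Here $\lambda_N'$ and $\lambda'$ are the survivors in the two problems after the same action in $A_N(\xi)$ and the same common noise.

**Lemma 4.1.** *Let $\varepsilon'>\varepsilon$. A continuous $\varepsilon$-equilibrium is an $\varepsilon'$-equilibrium of the $N$-agent problem for all large $N$.*

*Proof.* Let $v\in C(\Xi)$ and $G\in C(\Gamma)$. By (4.1) and uniform continuity, both $P^Nv-Pv$ and $\mathbb E\,G(\xi,\alpha^N)-G(\xi,\alpha)$ tend to zero uniformly.

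The functions $w_0^\pi=\mathbb E_\pi u$ and $w^\pi_{k+1}=\mathbb E_\pi Pw_k^\pi$ are continuous. By induction, $w_k^{N,\pi}-w_k^\pi\to0$ uniformly on $\Xi_N$ for each $k$. By (2.1), which also holds for $N$ agents, the dates after $H$ contribute at most $\delta(H)$ to any payoff. Hence $J^{N,\pi}-J^\pi\to0$ uniformly, with or without an initial deviation. ∎

**Theorem 4.2.** *In Theorems 3.1, 3.2 and 3.3(ii), the policy can be chosen so that it is also an $\varepsilon$-equilibrium of the $N$-agent problem for all large $N$.*

*Proof.* For Theorems 3.1 and 3.3(ii), apply Lemma 4.1 to a continuous $\varepsilon/2$-equilibrium. The case of Theorem 3.2 is included in Subsection 7.3. ∎

## 5 An Example without Exact Equilibria

One cannot take $\varepsilon=0$ in Theorem 3.1 or Theorem 3.2. The mechanism, a best response that is not attained, goes back to Peleg and Yaari [12].

Let $S=\{1,\dots,5\}$. Stopped agents are removed, and survivors move from $x$ to $\min(x+1,5)$. Take $\delta=(1,\frac12,\frac12,0,0,\dots)$ and
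$$f(1,m)=f(5,m)=0,\quad f(2,m)=\tfrac38,\quad f(3,m)=\tfrac58-\tfrac m4,\quad f(4,m)=\min\big(1,\tfrac1{2m}\big).$$
Write $(x,m)$ for the state with mass $m$ at $x$, and suppose that a $0$-equilibrium exists.

At $(4,m)$ everyone is stopped, which yields $\min(m,\frac12)$. At $(3,m)$ the planner therefore stops everyone if $m<\frac12$, and keeps exactly mass $\frac12$ if $m>\frac12$.

Let $C(m')$ be the continuation payoff of a self at $x=2$ who keeps mass $m'$. Then
$$C(m')=\tfrac12m'f(3,m')\quad(m'<\tfrac12),\qquad C(m')=\tfrac14+\tfrac12(m'-\tfrac12)f(3,m')\quad(m'>\tfrac12).$$
Also $C(\frac12)\le\frac14$, with equality only if nobody is stopped at $(3,\frac12)$.

The self at $(2,m)$ maximizes $C(m')-\frac38m'$ over $m'\le m$. This function vanishes at $0$ and is negative on $(0,\frac12)$. On $(\frac12,1]$ it is less than $\frac1{16}$, and it tends to $\frac1{16}$ as $m'\downarrow\frac12$. A best response at $(2,1)$ therefore exists only if $C(\frac12)=\frac14$.

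It follows that nobody is stopped at $(3,\frac12)$ or $(2,\frac12)$, while everyone is stopped at $(2,m)$ for $m<\frac12$. The self at $(1,\frac12)$ then obtains $\frac3{16}m'$ by keeping $m'<\frac12$, and $0$ by keeping $\frac12$. It has no best response, a contradiction.

This model has no common noise. To satisfy Assumption 2(a) instead, let the common noise draw $x$ from $\nu$ and send all survivors to $\min(x+1,5)$. Nothing changes on the states $(x,m)$.

## 6 Extensions Left Open

We do not know whether Theorem 3.3(ii) holds when the dynamics depend on the survival ratio. We also do not know whether Theorem 3.3(i) holds with Borel policies and arbitrary common noise. Its proof uses discreteness only to avoid questions of measurability.

## 7 Proofs

Apart from the rules $\phi_j$ of Subsection 7.1, notation introduced in a subsection is local to it.

### 7.1 Preliminary Results

Let $\phi_0\equiv1$, and let $(\phi_j)_{j\ge1}$ be uniformly dense in $C(S,[0,1])$.

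**Lemma 7.1.** *(i) If two discount functions differ by at most $\eta$, so do all the corresponding payoffs, in the mean-field and $N$-agent problems.*

*(ii) If $G\in C(\Gamma)$, then $\max_{\alpha\in A(\xi)}G(\xi,\alpha)=\sup_{j\ge1}G(\xi,\phi_j\lambda)$, and this function of $\xi$ is continuous.*

*Proof.* Part (i) follows from (2.1). The identity in (ii) holds because continuous rules are dense among all rules in $L^1(\lambda)$. Its left side is upper semicontinuous since $\Gamma$ is compact, and its right side is lower semicontinuous. ∎

**Lemma 7.2.** *Let $\delta$ be quasi-hyperbolic. Let $W:\Xi\to\mathbb R$ be bounded, and Borel unless the noise is discrete. Suppose that a policy $\pi$ satisfies, at every state,*
$$\big|W-\mathbb E_\pi[u+\beta PW]\big|\le\eta,\qquad \mathbb E_\pi[u+K\beta PW]\ge\sup_\alpha\,[u+K\beta PW]-\eta.\tag{7.1}$$
*Then $\pi$ is a $\big(1+\frac2{1-\beta}\big)\eta$-equilibrium.*

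*Proof.* The function $W^\pi=\sum_k\beta^kw^\pi_k$ solves $W^\pi=\mathbb E_\pi[u+\beta PW^\pi]$, so $\|W-W^\pi\|_\infty\le\eta/(1-\beta)$. Now use $J^\pi(\xi,\alpha)=u+K\beta PW^\pi$ and $K\beta\le1$. ∎

### 7.2 Existence without Common Noise

*Proof of Theorem 3.1.* We may assume $\varepsilon<1$. Put $\eta=\varepsilon/5$ and replace $\delta(k)$ by $(1-\eta)\delta(k)+\eta2^{-k}$, which is strictly decreasing. By Lemma 7.1(i), it suffices to find a $3\eta$-equilibrium for the new $\delta$.

**Step 1: Delay has a definite cost.** Choose $H$ with $\delta(H)\le\eta/2$, and set
$$g=\frac\eta4\min_{k<H}\big(\delta(k)-\delta(k+1)\big)\in(0,\eta).$$
Let $w$ be a nonnegative sequence with sum at most $1$. If $v_1(w)\ge\eta$, then $\sum_{k<H}w_k\ge\eta/2$. Hence
$$v_1(w)\ge\eta\quad\Longrightarrow\quad v_1(w)\le v_0(w)-2g.\tag{7.2}$$

**Step 2: The iteration.** Let $\mathcal W$ be the set of sequences $w=(w_k)$ of continuous functions on $\Xi$ satisfying (2.1). Given $w\in\mathcal W$, the function
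$$G(\xi,\alpha)=u(\xi,\alpha)+v_1\big(w(T(\xi,\alpha))\big)$$
is continuous. Write $\xi_j=T(\xi,\phi_j\lambda)$ and $u_j=u(\xi,\phi_j\lambda)$. We charge a fee $2\eta$ for every index $j\geq1$, and define
$$q_0(\xi)=u_0=G(\xi,\lambda),\qquad q_j(\xi)=G(\xi,\phi_j\lambda)-2\eta\quad(j\ge1),\qquad V=\sup_{j\ge0}q_j .$$
Choose the rule $\phi_j$ with probability $c_j(\xi)$ proportional to
$$2^{-j}\big(q_j(\xi)-V(\xi)+g\big)^+ .$$
The normalizing sum is positive, and the weights are continuous by Lemma 7.1(ii). Call $j$ *active* at $\xi$ if $c_j(\xi)>0$.

Define $\Phi w\in\mathcal W$ by
$$(\Phi w)_0(\xi)=\sum_jc_j(\xi)u_j,\qquad(\Phi w)_{k+1}(\xi)=\sum_jc_j(\xi)w_k(\xi_j).$$
Since $v_0(\Phi w(\xi))=\sum_jc_j(\xi)G(\xi,\phi_j\lambda)$, we have
$$V-g\le v_0(\Phi w)\le V+2\eta.\tag{7.3}$$
Take any $w^0\in\mathcal W$ and let $w^{n+1}=\Phi w^n$. Quantities computed from $w^n$ belong to *round $n$* and carry the superscript $n$.

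**Step 3: A potential.** Let $R^n=m-V^n\in[0,1]$. We claim that if $j\ge1$ is active at $\xi$ in round $n\ge1$, then
$$R^{n-1}(\xi_j)<R^n(\xi)-g.\tag{7.4}$$
Rewards are nonnegative, so $q_j^n>V^n-g\ge u_0-\eta\ge u_j-\eta$. Thus $v_1(w^n(\xi_j))>\eta$. By (7.2) and (7.3),
$$V^n(\xi)-g<q_j^n(\xi)\le u_j+v_0(w^n(\xi_j))-2g-2\eta\le u_j+V^{n-1}(\xi_j)-2g .$$
Since $u_j\le m(\xi)-m(\xi_j)$, this proves (7.4).

**Step 4: Termination.** We prove by induction on $k$ that
$$n,n'\ge k\ \text{ and }\ \min\big(R^n(\xi),R^{n'}(\xi)\big)<kg\quad\Longrightarrow\quad w^{n+1}(\xi)=w^{n'+1}(\xi).$$
The case $k=0$ is vacuous. Assume the statement for $k$. Let $n,n'\ge k+1$, labelled so that $R^n(\xi)\le R^{n'}(\xi)$, and suppose that $R^n(\xi)<(k+1)g$.

If $j\ge1$ is active in round $n$, then (7.4) and the induction hypothesis give $w^n(\xi_j)=w^{n'}(\xi_j)$. For $j=0$ both sides vanish. Hence $q_j^n(\xi)=q_j^{n'}(\xi)$ for every $j$ active in round $n$. Taking the supremum over these $j$ gives $V^n(\xi)\le V^{n'}(\xi)$, and by the labelling the two are equal.

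In particular $R^{n'}(\xi)<(k+1)g$, so the same argument applies to the indices active in round $n'$. The two rounds therefore have the same active indices at $\xi$, with the same weights and the same continuation sequences. This completes the induction.

With $k=\lfloor1/g\rfloor+1$, it follows that $w=w^{k+1}$ satisfies $\Phi w=w$.

**Step 5: Conclusion.** Let $\pi$ be the continuous policy computed from this $w$. Induction on the date gives $w^\pi=w$, so $J^\pi(\xi,\alpha)=G(\xi,\alpha)$. By Lemma 7.1(ii) and (7.3),
$$J^\pi(\xi,\alpha)\le V(\xi)+2\eta\le J^\pi(\xi)+3\eta .\qquad∎$$

### 7.3 Existence with Smoothing Common Noise

*Proof of Theorem 3.2 and of the corresponding part of Theorem 4.2.* By Lemma 7.1(i), we may assume that $\delta(k)=0$ for $k>H$. Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $H$.

The set $\Gamma_\eta=\{|\lambda-\alpha|\ge\eta\}$ is compact. Hence finitely many of the laws $Q(\cdot\mid\xi,\alpha)$ form an $\eta$-net, in total variation, for those indexed by $\Gamma_\eta$. Their sum $Q_0$ satisfies
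$$Q(\cdot\mid\xi,\alpha)\le Q_0(\cdot)+\eta\quad\text{on }\Gamma_\eta.\tag{7.5}$$

Take a Borel partition $S_1,\dots,S_d$ of $S$, chosen as in Assumption 2 in case (b). Define *sectors* $E_i$: in case (a) there is one sector $E_1=S$, and in case (b) we set $E_i=S_i$. Let $s_i$ be the mass already stopped in $E_i$, so that $m=1-\sum_is_i$.

Call two elements of $\Gamma$ *close* if the numbers $\lambda(S_l)$, $\alpha(S_l)$ and $s_i$ each differ by at most $\gamma$. By uniform continuity, we can fix the partition and then $\gamma>0$ so that, for close pairs, the rewards differ by at most $\eta$, and on $\Gamma_\eta$ the laws $Q$ differ by at most $\eta$ in total variation.

**Step 1: Grids.** Let $h_0\le h_1\le\dots\le h_L=h$ be powers of $\frac12$, with $L=1/h$ and $dh\le\eta$. They will be chosen below.

Cover the range of $s$ by the *boxes* $\prod_i[b_ih,(b_i+1)h)$, where the $b_i$ are nonnegative integers and the *rank* $n=\sum_ib_i$ is at most $L$. Cut each box of rank $n$ into half-open cubes of side $h_n$, called *cells*. A cell is *live* if $m\ge\eta$ throughout it. On the other cells $m\le2\eta$.

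Partition $\mathcal P(S)$ into *blocks* by placing $(\mu(S_l))_l$ in a grid of side $h_0$. Translate this grid so that its faces are $Q_0$-null.

The *class* of a state is the pair $(B,C)$ formed by its block and its cell. A cell is *reachable* from a state if some action moves $s$ into it. A class is *good* if its cell is live and all its states have the same reachable cells. We claim that the grids can be chosen, with $h$ arbitrarily small, so that for every live $C$,
$$Q_0\Big(\bigcup\{B:(B,C)\text{ is not good}\}\Big)\le\eta.\tag{7.6}$$

A cell $D=\prod_iD_i$ is reachable if and only if, for all $i$,
$$s_i<\sup D_i\qquad\text{and}\qquad\inf D_i\le s_i+m\mu(E_i).$$
Let $C$ be live, in a box of rank $n<L$. The first inequalities force $D$ to lie in the same box or in a box of higher rank. The endpoints of each $D_i$ are then multiples of $h_n$, so these inequalities do not depend on $s\in C$. In case (a) the second inequality reads $\inf D_1\le1$, and the claim follows.

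Consider case (b). For $D$ in the box of $C$, the second inequalities hold whenever all $\mu(S_i)\ge h/\eta$. For $D$ of higher rank, $\inf D_i$ is a multiple of $h_{n+1}$. Moreover, $s_i+m\mu(S_i)$ oscillates by at most $(d+2)h_n$ on a class.

Fix one point $s\in C$, with its survival ratio $m$. If $(B,C)$ is not good, then for some $i$ one of the following holds throughout $B$:

- $\mu(S_i)\le2h/\eta$;
- $\mu(S_i)$ is within $(d+2)h_n/\eta$ of $(t-s_i)/m$, for some multiple $t\in[0,1]$ of $h_{n+1}$.

Let $\omega(r)$ be the supremum of $Q_0(\mu(S_i)\in I)$ over $i$ and over intervals $I$ of length $r$. Non-atomicity gives $\omega(0+)=0$. The left side of (7.6) is at most
$$d\,\omega(2h/\eta)+d\,(1+1/h_{n+1})\,\omega\big(2(d+2)h_n/\eta\big).$$
Choosing $h$ first, and then $h_{L-1},\dots,h_0$ in this order, proves the claim.

**Step 2: Instructions.** An *instruction* is a pair $(\varphi,D)$, where $\varphi\in\{0,h,\dots,1\}^d$ and $D$ is a cell. It is available at the states from which $D$ is reachable. At such a state set
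$$t_i=\begin{cases}0,&s_i\in D_i,\\ \min\{\lambda(E_i),\ \operatorname{mid}D_i-s_i\},&\text{otherwise,}\end{cases}$$
where $\operatorname{mid}$ denotes the midpoint.

Start from the stopped masses $\varphi_l\lambda(S_l)$. Raise or lower them within $[0,\lambda(S_l)]$, one after another in a fixed order, until the total in each sector $E_i$ is $t_i$. Use a constant rule on each $S_l$. The resulting action lands in $D$.

If $h$ is small enough in terms of $d$ and $\gamma$, then the following hold.

- **(I1)** An instruction gives close pairs at any two states of the same good class. Indeed, the condition $s_i\in D_i$ is the same at both states, and the stopped masses are Lipschitz in $(s,(\lambda(S_l))_l)$ with a constant depending only on $d$.
- **(I2)** Every action landing in $D$ is close to the action of some instruction $(\varphi,D)$ at the same state. To see this, round the fractions $\alpha(S_l)/\lambda(S_l)$ and note that $|t_i-\alpha(E_i)|\le h$.
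- **(I3)** For all large $N$, the realized action lands in $D$ and is close to the intended one with probability at least $1-\eta$, uniformly in the state and the instruction. This follows from (4.1), because in each sector the instruction stops nobody, stops everybody, or aims at the midpoint of $D_i$.

**Step 3: A finite problem.** Choose a representative $\xi_c$ of each good class $c$. Given lotteries $\bar\pi(c)$ over the available instructions, define recursively
$$F_0=u,\qquad \bar w_k(c)=\mathbb E_{\bar\pi(c)}F_k(\xi_c,\alpha),\qquad F_{k+1}(\xi,\alpha)=\sum_BQ(B\mid\xi,\alpha)\,\bar w_k(B,D).$$
Here $D$ is the cell in which $\alpha$ lands. We set $\bar w_k=0$ on classes that are not good, and $F_{k+1}=0$ if $D$ is not live. Each $F_k$ takes values in $[0,1]$ and changes by at most $\eta$ between close pairs that land in the same cell.

Let $F=\sum_{k\le H}\delta(k)F_k$. Its values are polynomials in $\bar\pi$. By Kakutani's theorem, we can choose $\bar\pi$ so that each $\bar\pi(c)$ is supported on instructions maximizing $F(\xi_c,\cdot)$.

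Let $\pi$ use $\bar\pi(c)$ on each good class $c$. At any other state, let it use the first available instruction that maximizes $F(\xi,\cdot)$. This policy is Borel. By (I1) and (I2), at every state,
$$\mathbb E_\pi F(\xi,\alpha)\ge\sup_{\alpha\in A(\xi)}F(\xi,\alpha)-O(\eta).\tag{7.7}$$

**Step 4: Verification.** Let $N$ be large, where $N=\infty$ denotes the mean-field problem. We show by induction on $k\le H$ that, if any $\alpha\in A_N(\xi)$ is taken and $\pi$ is followed afterwards, the expected reward at date $k$ is $F_k(\xi,\alpha)+O(\eta)$.

This is clear for $k=0$. If it holds for $k$, then (I3) and (I1) give $w_k^{N,\pi}=\bar w_k(c)+O(\eta)$ on each good class $c$. Now let $\alpha$ land in $D$. If $D$ is not live, all later rewards total at most $2\eta$.

If $D$ is live, then $\mu'$ gives a good class with probability at least $1-2\eta$, by (7.5) and (7.6). A small neighbourhood of the faces of the blocks has $Q_0$-measure at most $\eta$. So by (7.5) and (4.1), the empirical distribution of the survivors lies in the same block as $\mu'$ with probability $1-O(\eta)$. This proves the statement for $k+1$.

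Thus $J^{N,\pi}(\xi,\alpha)=F(\xi,\alpha)+O(\eta)$. By (I3), also $J^{N,\pi}(\xi)=\mathbb E_\pi F(\xi,\alpha)+O(\eta)$. Now (7.7) gives the result for small $\eta$. ∎

### 7.4 Existence under Quasi-hyperbolic Discounting

*Proof of Theorem 3.3(i).* Fix $\eta>0$ and set $W=0$ on $\{m=0\}$. We construct $W$, with $0\le W\le m$, successively on the layers $\{(j-1)\eta<m\le j\eta\}$.

At a state of the current layer, call an action an *exit* if it leads to a lower layer, and *inner* otherwise. Both kinds exist, and inner actions have $u\le\eta$. Choose an exit $\alpha_e$ that maximizes $u+K\beta PW$ among exits up to an error $\eta$. Put
$$g(\xi)=(u+K\beta PW)(\xi,\alpha_e),\qquad e(\xi)=(u+\beta PW)(\xi,\alpha_e).$$
These quantities involve only lower layers. Since $K\le1$ and $u\ge0$, we have $e\le g/K$.

For a candidate $W$ on the current layer, define
$$C_W(\xi)=\beta\sup_{\alpha\text{ inner}}PW(\xi,\alpha),\qquad \Psi W=\begin{cases}C_W,&C_W\ge g/K,\\ e,&C_W<g/K.\end{cases}$$
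Because $e\le g/K$, the map $\Psi$ is an order-preserving self-map of the complete lattice $\{0\le W\le m\}$. By Tarski's theorem it has a fixed point $W$.

Where $C_W\ge g/K$, choose an inner action with $\beta PW\ge C_W-\eta$. Elsewhere choose $\alpha_e$. The chosen action has $u+\beta PW$ within $\eta$ of $W$, and $u+K\beta PW\ge\max(g,KC_W)-\eta$. Every action has $u+K\beta PW\le\max(g,KC_W)+\eta$. Thus (7.1) holds with $2\eta$, and Lemma 7.2 applies. ∎

*Proof of Theorem 3.3(ii).* We identify a state with $\lambda$. Fix $\eta\in(0,\frac12)$. Multiply $f$ by a continuous cutoff in $m$ that vanishes for $m\le\eta$ and equals $1$ for $m\ge2\eta$. This changes all payoffs by at most $2\eta$.

**Step 1: A delayed equation.** For continuous $W$, define the continuous functions
$$V=\max_\alpha\,[u+K\beta PW],\qquad V^+=\max_\alpha\,[u+\eta(u-\eta)^++K\beta PW],$$
$$\bar u=\frac{V^+-V}{\eta}\ge0,\qquad \Phi W=\frac VK+\Big(1-\frac1K\Big)\bar u .$$
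The value $\Phi W(\lambda)$ involves $W$ only at masses at most $|\lambda|$. Hence, for each $\theta\in(0,1)$, the equation
$$W(\lambda)=\Phi W(\theta\lambda)$$
has a continuous solution. Indeed, the iterates starting from $0$ vanish on $\{m\le\eta\}$, and the $n$th iterate agrees with all later ones on $\{m\le\eta\theta^{-n}\}$.

**Step 2: The delay has a small effect.** Write $\Delta F(\lambda)=F(\lambda)-F(\theta\lambda)$, so that $\Phi W-W=\Delta\Phi W$. Set
$$\omega=(1-\theta)+\sup_{x,\mu,m}|f(x,\mu,m)-f(x,\mu,\theta m)|,\qquad M(m)=\sup_{|\lambda|\le m}\Delta\Phi W(\lambda).$$
The function $M$ is finite and nondecreasing, and it vanishes on $[0,\eta]$. Also $\Delta W(\lambda)=\Delta\Phi W(\theta\lambda)\le M(|\lambda|)$. We compare $\lambda$ and $\theta\lambda$ in two ways, both of which use Assumption 3.

First, an action $\alpha$ at $\theta\lambda$ and the action $\alpha+(1-\theta)\lambda$ at $\lambda$ give the same law of the next state. The second yields at least the reward of the first, minus $\omega$. Therefore
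$$\Delta V\ge-\omega,\qquad \Delta V^+\ge-2\omega.\tag{7.8}$$

Second, the rewards of $\alpha$ at $\lambda$ and of $\theta\alpha$ at $\theta\lambda$ differ by at most $\omega$, and
$$PW(\lambda,\alpha)-PW(\theta\lambda,\theta\alpha)=P\Delta W(\lambda,\alpha)\le M(|\lambda-\alpha|).\tag{7.9}$$
In particular $\Delta V(\lambda)\le\omega+K\beta M(m)$, where $m=|\lambda|$.

Let $m>\eta$ and let $\alpha$ attain $V^+(\lambda)$. If $u(\lambda,\alpha)\le\eta$, then $\bar u(\lambda)=0$, so $\Delta\bar u(\lambda)\le0$. Otherwise $|\alpha|>\eta$, and (7.9) gives $\Delta V^+(\lambda)\le2\omega+M(m-\eta)$. Using (7.8), in both cases
$$\Delta\bar u(\lambda)\le\frac{3\omega+M(m-\eta)}\eta .$$
Since $K\ge1$, we conclude that
$$M(m)\le\omega+\beta M(m)+\frac{3\omega+M(m-\eta)}{\eta}.$$
Applying this at most $\lceil1/\eta\rceil$ times gives $M(1)\le C\omega$, where $C$ depends only on $\eta$ and $\beta$.

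By (7.8) and the upper bound on $\Delta V$, we also have $\Delta\Phi W\ge-\omega-(3\omega+M(1))/\eta$. Since $\omega\to0$ as $\theta\uparrow1$, we can fix $\theta$ so that $\|\Phi W-W\|_\infty\le\eta$.

**Step 3: The policy.** At a given state, let $\alpha_0$ attain $V$ and let $\alpha_1$ attain $V^+$. Both have $u+K\beta PW\ge V-\eta$, and
$$(u(\lambda,\alpha_0)-\eta)^+\le\bar u\le(u(\lambda,\alpha_1)-\eta)^+ .$$
Some lottery between them therefore has mean reward within $\eta$ of $\bar u$. In view of the identity
$$u+\beta PW=\frac{u+K\beta PW}K+\Big(1-\frac1K\Big)u,$$
this lottery satisfies (7.1) at the given state, with $2\eta$ in place of $\eta$.

Approximate $\alpha_0$ and $\alpha_1$ by continuous rules. The inequalities then hold with $3\eta$ on a neighbourhood of the state. They are preserved when lotteries are mixed, so a finite partition of unity gives a continuous policy satisfying (7.1) with $3\eta$ everywhere. Lemma 7.2 completes the proof. ∎

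### 7.5 Non-existence for All Other Positive Discount Functions

We first show that the planner's selves can simulate a network of signals. We then build a network that has no consistent behaviour.

A *network* has a label set $Y$, which is a finite disjoint union of points and copies of $[0,1]$. For $y\in Y$ and $a\in[0,1]$ it specifies:

- a finitely supported probability $q(\cdot\mid y,a)$ on $Y$, weakly continuous in $(y,a)$;
- a continuous output $h(y,a)\in[0,1]$;
- a continuous bonus $b(y,a,m)$, uniformly Lipschitz in $m\in[0,1]$.

Let $\Lambda,\kappa>0$. A *move* at $(y,m)$ is a pair $(a,m')$ with $a\in[0,1]$ and $0\le m'(1+\kappa a)\le m$. A *profile* assigns a lottery over countably many moves to each $(y,m)$. Its *signal* $x(y,m)$ is the mean of $h(y,a)$ under that lottery. The *score* of a move is
$$b(y,a,m)+\sum_{y'}q(y'\mid y,a)\,x(y',m')-\Lambda\Big(1-\frac{m'}m\Big).$$

**Lemma 7.3.** *Let $\delta$ be positive and not quasi-hyperbolic. For every network and every $\gamma>0$, there are $\Lambda\ge10$, $\kappa\in(0,\gamma/\Lambda]$, $\varepsilon>0$, and a model satisfying Assumptions 1 and 3 with finitely supported transitions, with the following property. Every $\varepsilon$-equilibrium induces a profile whose mean score is within $\gamma$ of the supremum of the scores at each $(y,m)$ with $m\ge0.1$.*

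*Proof.* The ratio $\delta(j+1)/\delta(j)$ is not constant over $j\ge1$. Choose $j_0,j_1\ge1$ whose ratios satisfy $\rho_0<\rho_1$. Put $\Delta=\rho_1-\rho_0$ and $c=\frac12\min(\delta(j_0),\delta(j_1))$. For small $\eta>0$, let
$$\kappa=\varepsilon=\eta^2,\qquad\Lambda=\frac{1-\eta+\eta\rho_0}{\eta\Delta}.$$
Constants in $O(\cdot)$ depend only on $\delta$ and the network.

*The model.* Add to $Y$ an absorbing label $\dagger$ and *queue* labels $(y,a,i,n)$, where $i\in\{0,1\}$ and $0\le n<j_i$. The enlarged set $\hat Y$ is a finite disjoint union of cubes. Given a parameter $a$, a label $y\in Y$ is followed by:

- a label drawn from $q(\cdot\mid y,a)$, with probability $\eta$;
- the label $(y,a,1,j_1-1)$, with probability $(1-\eta)h(y,a)$;
- the label $(y,a,0,j_0-1)$, with the remaining probability.

In a queue, $n$ decreases by one at each date, and $n=0$ is followed by $\dagger$. The reward per agent is
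$$f=\frac{c\,(1+\eta\Delta\,b(y,a,m))}{\delta(j_i)}\quad\text{at the label }(y,a,i,0),$$
and zero at all other labels. It lies in $[0,1]$ for small $\eta$.

Let $S=\hat Y\times\{\text{marked},\text{unmarked}\}$ and $k=\kappa/(1+\kappa)$. The planner sets the parameter by stopping marked agents:
$$a(\nu)=\big(1-\nu(\text{marked})/k\big)^+ .$$
The common noise selects a cube of $\hat Y$ with its $\nu$-probability and takes the barycentre of the labels in it. It then draws a successor of that label with parameter $a(\nu)$. All survivors move to this successor and are marked afresh, independently, with probability $k$. The resulting $Q$ is finitely supported and weakly continuous in $\nu$. With stopped agents removed, Assumptions 1 and 3 hold.

Write $(y,m)$ for the state in which all survivors have label $y$, their mass is $m$, and a fraction $k$ is marked. These states form an invariant set. An action there leaves a mass $m'$ and a parameter $a$, where we set $a=0$ if $m'=0$. For $a>0$ the surviving unmarked mass is $m'(1-k)(1+\kappa a)$, which must not exceed $m(1-k)$. So every action gives a move, and every move with $m'>0$ comes from an action. An $\varepsilon$-equilibrium $\pi$ thus induces a profile.

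*Payoffs.* For small $\eta$, the function $m\mapsto m(1+\eta\Delta b(y,a,m))$ is increasing. A queue holding mass $m$ therefore pays at most
$$\frac{c\,m\,(1+\eta\Delta b(y,a,m))}{\delta(j_i)},$$
all of it at the date when $n=0$. Its expected payment is within $O(\varepsilon)$ of this bound. This follows by induction on $n$, comparing with stopping everyone when $n=0$ and with stopping nobody when $n\ge1$.

Let $U=v_1(w^\pi)/c$. At $(y,m)$ with $y\in Y$, the payoff $J$ of an action with move $(a,m')$ satisfies
$$\frac Jc=(1-\eta)\,m'\big(1+\eta\Delta b(y,a,m')\big)+\eta\sum_{y'}q(y'\mid y,a)\,U(y',m')+O(\eta^2).\tag{7.10}$$
In particular $J/c=m'+O(\eta)$. Comparison with stopping nobody gives $\mathbb E_\pi(m-m')=O(\eta)$.

Under $v_1$, a payment $cm'/\delta(j_i)$ at date $j_i$ is worth $cm'\rho_i$. Hence
$$U(y,m)=\mathbb E_\pi\big[m'(\rho_0+\Delta h(y,a))\big]+O(\eta)=m\big(\rho_0+\Delta\,x(y,m)\big)+O(\eta).$$
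Substituting this into (7.10) gives, for $m\ge0.1$,
$$\frac{J}{c\eta\Delta m}-\Lambda=\text{score}+O(\eta+m-m').$$

Under $\pi$ the mean error is $O(\eta)$. Any move that scores at least as much as $(0,m)$ has $\Lambda(1-m'/m)=O(1)$. For such a move $m-m'=O(\eta)$, so it comes from an action and its error is $O(\eta)$ too. Since $\varepsilon/\eta=\eta$, the mean score is within $O(\eta)$ of the supremum. Finally $\Lambda\to\infty$ and $\Lambda\kappa\to0$ as $\eta\to0$, which proves the lemma. ∎

*Proof of Theorem 3.4.* We apply Lemma 7.3 with $\gamma=10^{-4}$ to the network built below, and show that the resulting profile cannot exist. We refer to the mass $m$ as the *level*.

**Step 1: Gates.** One label $O$ has output and bonus zero and is its own successor. Every other label $y$ is a *gate*. A gate has a sign, a Lipschitz threshold $\vartheta_y(m)$, and an input lottery $I(\cdot\mid y,\tau)$ that may depend on $\tau\in[0,1]$. With $\ell(a)=\min(1,2-2a)$, set
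$$q(\cdot\mid y,a)=\ell(a)\,I(\cdot\mid y,2a\wedge1)+(1-\ell(a))\,O,\qquad b(y,a,m)=(1-\ell(a))\,\vartheta_y(m).$$
Here a label stands for the point mass on it. The output is $\ell(a)$ for a positive gate and $1-\ell(a)$ for a negative one.

Define the *reading* of a gate by
$$r(y,m)=\sup\Big\{\sum_{y'}I(y'\mid y,2a)\,x(y',m')-\Lambda\Big(1-\frac{m'}m\Big):\ (a,m')\text{ a move},\ a\le\tfrac12\Big\}.$$
Every move scores at most $\ell(a)r+(1-\ell(a))\vartheta$. The supremum of the scores is at least $\max(r,\vartheta-\Lambda\kappa)$.

Call a signal *high* if it is at least $0.99$, and *low* if it is at most $0.01$. By the choice of $\gamma$, at every level $m\ge0.1$:

- if $r\ge\vartheta+0.02$, a positive gate is high and a negative gate is low;
- if $r\le\vartheta-0.02$, a positive gate is low and a negative gate is high.

The reading is at least the mean input signal at level $m$ with $\tau=0$. Since $\Lambda\ge10$, it is at most the supremum of the mean input signals over the moves with $m'>m-0.1$.

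**Step 2: The network.** Let $\psi:[0,1]\to[0,1]$ be continuous and vanish outside $(\frac14,\frac12)$, with $\psi(\frac13)=1$. Let $\vartheta_A(m)$ equal $2$ for $m\le0.3$ and $0.8$ for $m\ge0.4$, and be affine in between. For $i\in\{1,2\}$ and $t\in[0,1]$, the gates are:

| Gate | Sign | Input | Threshold |
|---|---|---|---|
| $G$ | $+$ | $O$ | $0.6-m$ |
| $A^i_t$ | $+$ | $\frac12\big[(1-\psi(t))A^i_{4t\wedge1}+\psi(t)R^i\big]+\frac12B^i_t$ | $\vartheta_A(m)$ |
| $B^i_t$ | $-$ | $A^i_{2t\wedge1}$ | $0.25$ |
| $D^1$ | $+$ | $A^1_\tau$ | $0.8$ |
| $D^2$ | $-$ | $A^2_\tau$ | $0.8$ |

The *sources* are the lotteries $R^1=G$ and $R^2=\frac12D^1+\frac12D^2$. The signal of a source is its mean signal.

**Step 3: Gates that are always low.** Fix $i$ and omit it from the gates. Call $t$ *live* if $4^nt\in(\frac14,\frac12)$ for some $n\ge0$, and *dead* otherwise.

All $A_t$ are low on $[0.1,0.3]$, because their threshold there is $2$. We claim that, for dead $t$, the gate $A_t$ is low on all of $[0.1,1]$.

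First let $t\in\{0,1\}$. Then $A_t$ has input $\frac12A_t+\frac12B_t$, and $B_t$ has input $A_t$. At each level $m'\ge0.1$, either $x(A_t,m')<0.27$ or $B_t$ is low. So for $m>0.3$ the reading of $A_t$ is at most $0.635$, and $A_t$ is low.

For any other dead $t$, we have $\psi(t)=0$, and $4t\wedge1$ is dead. If $A_{4t\wedge1}$ is low on $[0.1,1]$, the reading of $A_t$ is at most $0.505$ for $m>0.3$. The claim follows by induction on the number of steps $t\mapsto4t\wedge1$ needed to reach $1$.

If $t$ is live, then $2t$ is dead. Hence $B_t$ is high on $[0.2,1]$ for every live $t$.

**Step 4: The first firing level.** Define
$$m_i=\inf\{m\ge0.1:\ x(A^i_t,m)\ge0.7\text{ for some }t\},\qquad\inf\emptyset=\infty .$$
We establish four facts.

*(a) If the signal of $R^i$ is at most $0.51$ on $[0.2,\bar m]$, then $m_i\ge\bar m$.* Use induction on the integer $n$ in the definition of a live $t$. On $(0.3,\bar m]$ the reading of $A^i_t$ is at most $0.755$, so $A_t^i$ is low on $[0.1,\bar m]$.

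*(b) If $R^i$ is high at a level $m\ge0.4$, then $m_i\le m$.* Indeed, $A^i_{1/3}$ is then high at level $m$.

*(c) If $0.2\le m\le m_i$, then $r(D^i,m)\le0.7$.* A move with $0.1\le m'<m_i$ reads a signal below $0.7$. A move with $m'=m=m_i$ must have $a=0$, so it reads $A_0^i$, which is low.

*(d) If $0.4\le m_i<1$, then $r(D^i,m)\ge0.9$ for all $m>m_i$ close enough to $m_i$.* Given $m>m_i$, there are $m'\in[m_i,m)$ and $t$ with $x(A^i_t,m')\ge0.7$. By Step 3, $t$ is live. The reading of $A^i_{t/4}$ at level $m'$ is at least $\frac12(0.7+0.99)>0.82$, so this gate is high. By induction, $A^i_{t/4^n}$ is high at level $m'$ for every $n\ge1$. Since $m'<m$, the pair $(a,m')$ with $2a=t/4^n$ is a move at level $m$ for large $n$. Hence $r(D^i,m)\ge0.99-\Lambda(1-m_i/m)$, which proves (d).

**Step 5: The contradiction.** The gate $G$ has reading $0$. It is therefore low on $[0.1,0.5]$ and high at $0.7$. By (a) and (b), $m_1\in[0.5,0.7]$. By (c) and (d), $D^1$ is low on $[0.2,m_1]$ and high immediately to the right of $m_1$. The signal of $R^2$ is thus at most $0.505$ on $[0.2,m_1]$, and (a) gives $m_2\ge m_1$.

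Suppose $m_2>m_1$. At a level $m\in(m_1,m_2)$ close to $m_1$, the gate $D^1$ is high, and $D^2$ is high by (c). Then (b) gives $m_2\le m$, a contradiction.

Suppose $m_2=m_1$. By (d), $D^2$ is low on $(m_1,\bar m]$ for some $\bar m>m_1$. The signal of $R^2$ is then at most $0.505$ on $[0.2,\bar m]$, and (a) gives $m_2\ge\bar m$, again a contradiction.

Hence the model has no $\varepsilon$-equilibrium. No measurability of the policy was used. ∎
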